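\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}

\title{The Bertrand Paradox Fails for Multiproduct Firms:\\ Equilibria and No-swap-regret Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider price competition among $n\ge2$ identical firms, each able to supply the same $m$ goods at zero cost and without capacity limits. Firms post prices simultaneously, and fully informed, utility-maximizing buyers purchase each good from its cheapest seller. With one good and bounded prices, two firms suffice to eliminate profit in every correlated equilibrium, so no-swap-regret learners price competitively.

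We show that this conclusion is false for several goods. For every $n$, there is a market with $3n$ goods and bounded prices in which a mixed Nash equilibrium earns the entire monopoly profit, although every pure equilibrium earns nothing. For a satiable buyer with constant elasticity of substitution $\sigma$, we find a sharp threshold. If $1/n+1/\sigma>1$ and there are enough goods, the monopoly profit is an equilibrium outcome. If $1/n+1/\sigma<1$, every correlated equilibrium has zero profit. The latter statement follows from a general theorem for markets in which uniform price caps never lower welfare. Finally, for every $n$ we give markets in which Hedge and the Blum--Mansour no-swap-regret algorithm, started from a common full-support prior, learn to earn nearly the monopoly profit.
\end{abstract}

\section{Introduction}

\citet{bertrand} observed that two sellers of the same good cannot keep its price above cost, because either can take the whole market by charging slightly less. The prediction that two firms are enough for perfect competition is called the Bertrand paradox. Its usual resolutions add something to the model, such as limited capacity, exclusive products, uninformed buyers, or the threat of punishment. Randomization alone does not help. Mixed equilibria with positive profit exist only when revenue is unbounded \citep{bm99,kw}, and under mild conditions on demand even correlated equilibria earn nothing \citep{js}.

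The last fact matters when algorithms set prices. Learners with no external regret can sustain high prices \citep{np}, but learners with no swap regret approach the set of correlated equilibria. \citet{maiti} show that, for an arbitrary non-increasing demand function, two no-swap-regret learners bring prices down to cost whatever the other firms do. They also show that the profit available to no-external-regret learners decays exponentially in the number of firms. Low swap regret has been proposed as a regulatory standard for pricing algorithms \citep{hlz}.

These zero-profit theorems concern one good. Competing retailers, however, price many goods at once, and often have access to exactly the same ones. One might expect this to make no difference. For pure strategies it makes none, since a firm can undercut every market price by the same small percentage. We ask whether the rest of the theory survives:
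\begin{quote}
\emph{When identical firms can all sell the same several goods to rational buyers, how many firms does it take for equilibrium play, or no-swap-regret learning, to eliminate profit?}
\end{quote}

\subsection{Problem Setting}

There are $n\ge2$ firms and $m$ goods, and costs are zero. Firm $i$ posts a vector $x_i\in[0,\infty]^m$. It \emph{lists} good $j$ if $x_{ij}<\infty$, and it may list any number of goods for free. The \emph{market price} of good $j$ is $p_j=\min_i x_{ij}$.

There is a unit mass of buyers. Each has an upper semicontinuous valuation $v:[0,1]^m\to[0,\infty)$ with $v(0)=0$, and the population average of $\max v$ is finite. A buyer chooses a bundle $q$ of listed goods that maximizes $v(q)-p\cdot q$, with ties broken by a measurable rule and $\infty\cdot0=0$. We call such a population a \emph{market}. Its demand $f(p)\in[0,1]^m$ is the average chosen bundle. The cheapest sellers of a good share its demand equally, so
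\[
u_i(x)=\sum_{j:\,x_{ij}=p_j<\infty}\frac{p_jf_j(p)}{|\{r:x_{rj}=p_j\}|}.
\]
For $m=1$ this is the usual Bertrand game with equal costs.

Let $R(p)=p\cdot f(p)$ be the total profit, $U(p)$ the buyers' average surplus, and $W(p)=U(p)+R(p)$ the welfare. The \emph{monopoly profit} is $\Pi=\sup_pR(p)$. It is finite, because $W(p)\le U(0)<\infty$. In every market, every pure Nash equilibrium has $R=0$ (Appendix~\ref{app:pure}).

A distribution $\D$ over price profiles is a \emph{correlated equilibrium} (CE) if $\E_\D[u_i(\phi(x_i),x_{-i})]\le\E_\D[u_i(x)]$ for every firm $i$ and every measurable map $\phi$ on price vectors. A mixed Nash equilibrium is a CE in which firms randomize independently.

Learners choose from the grid $\X_k=\{1/k,2/k,\dots,1,\infty\}^m$. The \emph{swap regret} of firm $i$ after $T$ rounds is
\[
\max_{\phi:\X_k\to\X_k}\ \sum_{t=1}^T\big[u_i(\phi(x_i^t),x_{-i}^t)-u_i(x^t)\big].
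\]
Its \emph{external regret} is the same maximum taken over constant maps.

\subsection{Our contributions}

Our first answer is that no number of firms is enough in general. Theorem~\ref{thm:ces} gives a Nash equilibrium with the full monopoly profit for a buyer with constant elasticity of substitution (CES) $\sigma$, whenever $1/n+1/\sigma>1$ and there are enough goods. Theorem~\ref{thm:bounded} does the same with $3n$ goods, prices in $[0,1]$, and arbitrarily fine grids. Six goods therefore suffice to break the paradox for a duopoly. Neither the two-learner theorem nor the exponential decay of \citet{maiti} extends to arbitrary multiproduct demand.

In both equilibria each firm offers one randomly chosen good. To undercut a rival reliably, a firm would have to offer many goods. A wider selection lets the buyer meet her needs while spending less, so the firm would destroy the revenue it was trying to capture.

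We then identify markets in which the paradox survives. Suppose that a uniform price cap never lowers welfare and that demand decays like $p_j^{-\sigma}$ or faster. Theorem~\ref{thm:ce} shows that every CE has zero profit when $1/n+1/\sigma<1$. This makes the CES threshold sharp (Corollary~\ref{cor:threshold}). For bounded prices, Theorem~\ref{thm:rate} turns the argument into a rate for no-swap-regret learners.

Lastly, high prices do not require firms to agree on an equilibrium. Theorem~\ref{thm:learning} gives markets in which any mix of Hedge and Blum--Mansour learners, started from the same uninformative prior, earn a $1-\varepsilon$ fraction of the monopoly profit.

\subsection{Related Works}

The closest equilibrium results are the single-good theorems of \citet{bm99}, \citet{kw} and \citet{js}. The positive-profit equilibria in the first two papers need unbounded revenue and unbounded price supports. Ours have finite support and bounded total surplus. We know of no earlier example with these properties for identical firms, constant costs, and rational buyers who can freely combine goods from different sellers.

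Models of multiproduct pricing usually determine who can sell what before prices are set. In \citet{cr}, firms first commit to product lines. In \citet{bnp}, \citet{lev} and \citet{ns}, each good belongs to one seller. Here there is neither commitment nor ownership. Our CES calculations use the standard aggregate that underlies \citet{ns}. Our logarithmic valuations, which yield much surplus and little revenue, are continuous versions of the harmonic valuations familiar from item pricing \citep{bbm08}.

With one good, mean-based learners such as Hedge reach competitive prices \citep{arun,bichler}. \citet{nz} give a common explanation for mean-based and no-swap-regret learners through iterated dominance. High prices are known to arise when one firm strategizes against a learner \citep{arun}. In Theorem~\ref{thm:learning}, all firms may have no swap regret.

Our positive results use the deviation that caps all prices at a common level. \citet{bbm21} used it for a single good. For first-price auctions, \citet{agrawal} combines the corresponding deviation with a discrete Gr\"onwall recursion. He obtains the optimal exponent $1-1/n$ for approximate CE, matching the approximate equilibria of \citet{bm04}. Lemma~\ref{lem:recursion} is essentially that recursion. What we add is the multiproduct inequality to which it applies (Lemma~\ref{lem:cap}) and the resulting threshold.

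\section{Results}

Section~\ref{sec:fails} constructs equilibria with the monopoly profit, and Section~\ref{sec:holds} gives conditions that exclude them. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Markets in which the paradox fails}\label{sec:fails}

We start with a familiar demand system. For $\sigma>1$, let $\kappa=\sigma/(\sigma-1)$. In the \emph{CES market}, all buyers have the valuation
\[
v(q)=\kappa\cdot\min\Big\{1,\ \sum_{j=1}^m q_j^{1/\kappa}\Big\}.
\]
This is a concave function, with a satiation point, of the composite good of \citet{ds}. Call $p_j^{1-\sigma}$ the \emph{attraction} of good $j$, and let $A=\sum_jp_j^{1-\sigma}$. At positive prices, the first-order conditions give $q_j^{1/\kappa}=p_j^{1-\sigma}/\max\{1,A\}$. Hence
\begin{equation}\label{eq:ces}
f_j(p)=\frac{p_j^{-\sigma}}{\max\{1,A\}^{\kappa}},\qquad
R(p)=\frac{A}{\max\{1,A\}^{\kappa}},\qquad
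W(p)=\kappa\min\{1,A\}.
\end{equation}
If some good is free, the buyer takes one unit of it and pays nothing. The monopoly profit is $\Pi=1$, attained when $A=1$. Can competing firms hold $A$ at this level?

\begin{theorem}\label{thm:ces}
Let $n\ge2$ and $\sigma>1$ satisfy $1/n+1/\sigma>1$. For all sufficiently large $m$, the CES market has a finitely supported Nash equilibrium in which, with probability one,
\[
u_i(x)=\Pi/n\qquad\text{for every firm }i.
\]
In other words, identical firms acting independently can share the whole monopoly profit in a one-shot game.
\end{theorem}

\begin{proof}[Proof Sketch]
Take $n$ large disjoint groups of goods. Firm $i$ lists one random good from group $i$, with attraction $1/n$. By \eqref{eq:ces}, a small additional attraction $d$ earns about $d$ and destroys about $\kappa d$ of existing revenue. The deviating firm bears a $1/n$ share of that loss. The hypothesis says exactly that $\kappa>n$, so it loses on balance. It could instead gain by undercutting the good that a rival happens to list. Large groups make this gain too unlikely to cover the loss.
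\end{proof}

A CES buyer purchases a little of every listed good, however expensive. One might suspect that this feature drives the result. The next theorem removes it and uses few goods.

\begin{theorem}\label{thm:bounded}
For every $n\ge2$, there are a market with $m=3n$ goods and an integer $k_0$ such that:
\begin{itemize}
\item no good is demanded at a price of $1$ or more;
\item there is a Nash equilibrium, using only the prices $1/k_0$ and $1$, in which every firm earns $\Pi/n>0$ with probability one.
\end{itemize}
In particular, this is also an equilibrium on the grid $\{1/k,\dots,1\}^m$ for every multiple $k$ of $k_0$.
\end{theorem}

\begin{proof}[Proof Sketch]
Split the goods into $n$ groups of three. The buyer can pay a large bill for one good from each group, or buy goods separately under a logarithmic valuation that generates little revenue. She prefers the first option only if exactly one good in each group is cheap. Each firm makes a random good in its own group cheap. A firm that enters $r$ rival groups can multiply its revenue by at most $r+1$, and it preserves the large bill with probability at most $3^{-r}$.
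\end{proof}

\noindent\textbf{Remark.} Repeating a Nash equilibrium gives no deviation map a positive expected gain, so no regret guarantee of this kind excludes these outcomes. Pricing at cost also remains an equilibrium. What fails is its uniqueness, which is the content of the paradox.

\subsection{Markets in which the paradox holds}\label{sec:holds}

For $z>0$, write $p\wedge z$ for the vector with entries $\min\{p_j,z\}$. A market is \emph{cap-monotone} if
\[
W(p\wedge z)\ge W(p)\qquad\text{for all }p\in[0,\infty]^m\text{ and }z\in(0,\infty).
\]
The CES market is cap-monotone by \eqref{eq:ces}. So are the following two classes, where the conditions are required for all $p'\le p$ (Appendix~\ref{app:examples}).
\begin{itemize}
\item \emph{Complements:} $f(p')\ge f(p)$. This includes every single-good market.
\item \emph{Substitutes with the law of aggregate demand:} $f_j(p')\le f_j(p)$ whenever $p'_j=p_j$, and $\sum_jf_j(p')\ge\sum_jf_j(p)$. The terminology follows \citet{hm}. This includes unit-demand buyers who break ties in a fixed order, and hence logit and mixed logit demand.
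\end{itemize}
In a cap-monotone market, the number of firms needed for competition is controlled by the tail of demand.

\begin{theorem}\label{thm:ce}
Consider a cap-monotone market in which $f_j(p)\le Cp_j^{-\sigma}$ whenever $p_j\ge1$, for constants $C$ and $\sigma>1$. If $1/n+1/\sigma<1$, then in every CE, with probability one,
\[
R(p)=0\qquad\text{and}\qquad U(p)=U(0).
\]
In other words, the outcome is efficient and buyers receive all of the surplus. If demand vanishes above some finite price, two firms suffice.
\end{theorem}

\begin{proof}[Proof Sketch]
Let $s(z)$ be the buyers' expected gain from capping all prices at $z$. Any one firm can impose this cap, and it then becomes the only seller of the capped goods. Summing the $n$ incentive constraints and using cap-monotonicity gives $-(n-1)z\,s'(z)\le s(z)$. Thus $s$ cannot decay faster than $z^{-1/(n-1)}$ unless it is zero. The tail assumption gives $s(z)=O(z^{1-\sigma})$, which is faster.
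\end{proof}

Theorem~\ref{thm:bounded} shows that cap-monotonicity cannot be dropped. Theorem~\ref{thm:ces} shows that the exponent cannot be improved.

\begin{corollary}\label{cor:threshold}
In the CES market with sufficiently many goods, the largest expected total profit over Nash equilibria, and also over correlated equilibria, equals
\[
\Pi\quad\text{if }\ \frac1n+\frac1\sigma>1,\qquad\qquad 0\quad\text{if }\ \frac1n+\frac1\sigma<1.
\]
\end{corollary}

For example, at $\sigma=5/3$ two firms can share the monopoly profit, while the entry of a third eliminates all profit. We next ask how much swap regret the competitive conclusion tolerates.

\begin{theorem}\label{thm:rate}
Consider a cap-monotone market in which no good is demanded at a price above $1$. If every firm has swap regret at most $\varepsilon T$ on $\X_k$, then
\[
\frac1T\sum_{t=1}^TR(p^t)\le 2m^{1/n}(n\varepsilon)^{1-1/n}+\frac{2m}{k}.
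\]
For substitutes with the law of aggregate demand, it is enough that some $r\ge2$ firms satisfy the regret bound. The inequality then holds with $r$ in place of $n$, whatever the other firms do.
\end{theorem}

The proof uses only the $k$ deviation maps $x_i\mapsto x_i\wedge z$, although the grid has $(k+1)^m$ actions.

\section{Learning dynamics}\label{sec:learning}

The equilibria above assign a different group of goods to each firm. We now ask whether standard algorithms can find high prices without such an arrangement.

\paragraph{Algorithms.} Fix $\lambda\in(0,1)$. The prior $\nu$ on $\X_k$ lists each good independently with probability $\lambda$, at a uniform price in $\{1/k,\dots,1\}$. The choice $\lambda=k/(k+1)$ gives the uniform prior. A learner with rate $\eta$ receives utility vectors $\hat u^1,\hat u^2,\dots$ and maintains distributions
\begin{equation}\label{eq:copies}
h_\ell^t(x)\ \propto\ \nu(x)\exp\Big(\eta\sum_{s<t}\alpha_\ell^s\,\hat u^s(x)\Big),
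\end{equation}
which we call its \emph{copies}. Hedge has one copy, with $\alpha^s=1$, and plays it. The learner of \citet{blum} has a copy for each $\ell\in\X_k$. It plays the distribution $\mu^t$ that solves $\mu^t=\sum_\ell\mu^t(\ell)h^t_\ell$, and sets $\alpha_\ell^t=\mu^t(\ell)$. This is the Hedge-based no-swap-regret learner in the experiments of \citet{maiti}.

\paragraph{Feedback.} Let $u_i^t(x)$ be the expected utility of $x$ against the rivals' mixed strategies in round $t$. Under \emph{expected feedback}, firm $i$ receives $\hat u_i^t=u_i^t$. Under \emph{sampled feedback}, it sees only the realized prices $x_{-i}^t$ and treats the goods as interchangeable: $\hat u^t_i(x)$ is the average of $u_i(\pi x,x^t_{-i})$ over all permutations $\pi$ of the goods.

\begin{theorem}\label{thm:learning}
For all $n\ge2$ and $\varepsilon,\lambda\in(0,1)$, there is a market with $\Pi>0$ such that the following holds for every $k$. Let each firm run Hedge or Blum--Mansour from the prior $\nu$, under either form of feedback, with rates satisfying $\eta_i\to0$ and $\eta_iT\to\infty$ as $T\to\infty$. Then, for every firm $i$,
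\[
\liminf_{T\to\infty}\ \frac1T\,\E\sum_{t=1}^Tu_i(x^t)\ \ge\ (1-\varepsilon)\frac{\Pi}{n}.
\]
In other words, any number of standard no-swap-regret learners can learn to share nearly the monopoly profit.
\end{theorem}

\begin{proof}[Proof Sketch]
The buyer pays for every listed good if there are at most $n$ of them, and spends almost nothing otherwise. We find a convex set of mixed strategies that contains the prior. Against rivals in this set, listing one good at a high price is strictly better than listing none or several. With high probability this advantage keeps every copy in the set in every round, and convexity does the same for the strategy played. Each firm therefore learns to list one random good. It then rarely meets a rival on the same good.
\end{proof}

\noindent\textbf{Remark.} Here $\Pi$ is the monopoly profit over all real price vectors, so the ceiling of the grid does not weaken the benchmark. The proof does use the form of the grid and the symmetry of the feedback across goods. The convergence time it gives is exponential in $m$.

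\section{Conclusion}

The principle that two firms are enough for competition does not extend from one good to arbitrary markets with several. Identical firms facing rational buyers can earn the monopoly profit in Nash equilibrium, and no-swap-regret learners can approach that profit on their own. The principle does hold when uniform caps never lower welfare and demand has a light enough tail. For CES demand, the dividing line is $1/n+1/\sigma=1$.

Several questions remain. What happens on that line? What is the smallest number of goods for which a duopoly with bounded prices can earn a profit? Is there a market in which every Nash equilibrium is competitive but some CE is not? Does Theorem~\ref{thm:learning} hold when sampled feedback is not averaged over the goods?

\appendix
\section{Omitted proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:ces}]
The hypothesis is equivalent to $\kappa>n$. Set
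\[
c=(\kappa/n-1)\,3^{-\kappa-1},\qquad L=\lceil 2n/c\rceil+2n+1,
\]
and let $m\ge nL$. Fix disjoint groups $G_1,\dots,G_n$ of $L$ goods each. Firm $i$ lists a single uniformly random good $J_i\in G_i$ at price $n^{1/(\sigma-1)}$, which has attraction $1/n$. Then $A=1$, and each firm earns $1/n$.

Fix a deviation $x_i$ of firm $i$. If it contains a zero price, it earns nothing. Otherwise let $a_j=x_{ij}^{1-\sigma}$ and $\tau=\sum_ja_j$. Since $A\ge\tau$, equation~\eqref{eq:ces} shows that in every realization
\begin{equation}\label{eq:crude}
u_i\le\tau/\max\{1,\tau\}^\kappa .
\end{equation}
For $\tau\ge2$, this is at most $2^{1-\kappa}\le2^{1-n}\le1/n$. Assume from now on that $\tau<2$.

Call a good $j$ \emph{heavy} if it lies in a rival's group and $a_j\ge1/n$. Let $E$ be the event that some rival lists a heavy good. There are at most $n\tau<2n$ heavy goods, so $\Pr(E)\le2n/L$. Outside $E$, each rival is the only cheapest seller of its good, and firm $i$ is the only seller of every other listed good. Hence, outside $E$,
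\[
u_i=\psi\Big(\tau-\sum_{r\ne i}a_{J_r}\Big),\qquad\text{where}\quad
\psi(y)=\frac{y}{\max\{1,\ y+1-1/n\}^\kappa}.
\]
We have $\psi(y)=y$ for $y\le1/n$. For $1/n<y\le2$,
\[
-\psi'(y)=\frac{(\kappa-1)y-(1-1/n)}{(y+1-1/n)^{\kappa+1}}\ge c .
\]
Thus $\psi\le1/n$ on $[0,2]$. If no good is heavy, then $E$ is empty and the deviation is unprofitable.

Otherwise fix a heavy good $j^*$, and put
\[
d=\tau-1/n\ge0,\qquad Z=\sum_{r\ne i}a_{J_r}\mathbf 1\{J_r\ne j^*\}.
\]
Each good is listed by a rival with probability at most $1/L$, so $\E Z\le(\tau-a_{j^*})/L\le d/L$. On $E$, inequality~\eqref{eq:crude} gives $u_i\le1/n+d$. Outside $E$, no rival lists $j^*$. The argument of $\psi$ is then $\tau-Z\ge a_{j^*}\ge1/n$, and so $u_i\le1/n-c(d-Z)$. Combining the two cases,
\[
\E u_i-\frac1n\le d\Pr(E)-c\big(d(1-\Pr(E))-\E Z\big)
\le d\Big[\frac{2n}{L}-c\Big(1-\frac{2n+1}{L}\Big)\Big]\le0,
\]
by the choice of $L$.
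\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
\textbf{The market.} Let $\gamma=1/(10n)$. Choose an integer $k_0>ne^{n/\gamma}$, and put $\theta=1/k_0$. Define the concave function
\[
\varphi(y)=\begin{cases}y,&0\le y\le\gamma\theta,\\ \gamma\theta\big(1+\ln\frac{y}{\gamma\theta}\big),&\gamma\theta\le y\le1,\end{cases}
\]
and let $w(z)=\max_{y\in[0,1]}(\varphi(y)-zy)$. We take the maximizer to be $y=1$ for $z<\gamma\theta$, $y=\gamma\theta/z$ for $\gamma\theta\le z<1$, and $y=0$ for $z\ge1$. The spending $zy$ is always at most $\gamma\theta$. The function $w$ is convex, non-increasing and nonnegative, and $w(z)=\gamma\theta\ln(1/z)$ on $[\gamma\theta,1]$. In particular,
\begin{equation}\label{eq:w}
w(z)\ge w(\theta)-\gamma(z-\theta)\quad\text{for all }z\ge0,\qquad\text{and}\qquad w(n\theta)>n\theta .
\end{equation}

Split the goods into groups $G_1,\dots,G_n$ of size three. A \emph{transversal} is a set containing exactly one good from each group. With $V=n(\theta+w(\theta))$, all buyers have the valuation
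\[
v(q)=\max\Big\{\sum_j\varphi(q_j),\ \ V\cdot\mathbf 1\{q_j=1\text{ for all $j$ in some transversal}\}\Big\}.
\]
Write $p(B)=\sum_{j\in B}p_j$. The buyer purchases a cheapest transversal $B$ if $V-p(B)\ge\sum_jw(p_j)$. Otherwise she buys each good separately in the quantity above, and spends at most $3n\gamma\theta=0.3\,\theta$. This rule maximizes her utility.

If she purchases a transversal $B$, the first inequality in \eqref{eq:w} gives
\[
(1-\gamma)\big(n\theta-p(B)\big)\ge\sum_{j\notin B}w(p_j)\ge0 .
\]
Thus $p(B)\le n\theta$. Also, every $j\notin B$ has $w(p_j)\le n\theta$, and hence $p_j>n\theta$ by the second inequality in \eqref{eq:w}. So whenever a transversal $B$ is purchased,
\begin{equation}\label{eq:window}
p(B)\le n\theta\qquad\text{and}\qquad B=\{j:p_j\le n\theta\}.
\end{equation}
It follows that $\Pi\le n\theta$ and that nothing sells at a price of $1$ or more.

\textbf{The equilibrium.} Firm $i$ posts $\theta$ on a uniformly random good $J_i\in G_i$ and $1$ on every other good. Since $w(1)=0$, the buyer purchases $\{J_1,\dots,J_n\}$. Each firm earns $\theta$, and $\Pi=n\theta$.

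Fix any deviation $x_i\in[0,\infty]^m$. Let $X=\{j:x_{ij}\le n\theta\}$, and let $r$ be the number of rival groups that $X$ meets. By \eqref{eq:window}, a purchased transversal must equal $X\cup\{J_s:s\ne i\}$. In each of the $r$ groups, $X$ must therefore contain exactly one good, and the rival must have chosen that good. This has probability at most $3^{-r}$. When a transversal is purchased, the other $n-1-r$ rivals earn $\theta$ each, which leaves at most $(r+1)\theta$ for firm $i$. In all other realizations it earns at most $0.3\,\theta$.

If $r=0$, the firm never earns more than $\theta$. If $r\ge1$, its expected utility is at most
\[
(r+1)3^{-r}\theta+0.3\,\theta\le(2/3+0.3)\,\theta<\theta.\qedhere
\]
\end{proof}

We next prove two lemmas for Theorems~\ref{thm:ce} and~\ref{thm:rate}. For a profile $x$ with market prices $p$, and for $z\in(0,\infty)$, define
\[
F(z)=\sum_{j:\,p_j>z}f_j(p\wedge z),\qquad S(z)=U(p\wedge z)-U(p),\qquad g_i(z)=u_i(x_i\wedge z,x_{-i})-u_i(x).
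\]

\begin{lemma}\label{lem:cap}
For every profile, the following hold.
\begin{enumerate}
\item[(a)] $F$ is non-increasing and $S(z)=\int_z^\infty F(y)\,dy$.
\item[(b)] In a cap-monotone market, $\sum_{i=1}^ng_i(z)\ge(n-1)zF(z)-S(z)$.
\item[(c)] For substitutes with the law of aggregate demand, $\sum_{i\in I}g_i(z)\ge(|I|-1)zF(z)-S(z)$ for every set $I$ of firms.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For all $y,z>0$, we have $\min\{p_j,y\}\le\min\{p_j,z\}+(y-z)\mathbf 1\{p_j>z\}$. Buyers facing $p\wedge y$ can keep the bundles they chose at $p\wedge z$, so $S(y)\ge S(z)-(y-z)F(z)$. Thus $S$ is convex and $-F(z)$ is a subgradient at $z$. It remains to show that $S(y)\to0$ as $y\to\infty$.

Fix a buyer. At prices $p\wedge y$, she buys at most $(\max v)/y$ of any good with $p_j=\infty$. Every limit point of her chosen bundles is therefore available at $p$. By upper semicontinuity, her surplus decreases to her surplus at $p$. Dominated convergence gives $S(y)\to0$.

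(b) Let $p'=p\wedge z$ and $J=\{j:p_j>z\}$. Let $\beta_{ij}$ be firm $i$'s share of good $j$ before the deviation. After it, the market prices are $p'$ and firm $i$ is the only cheapest seller of every good in $J$. Its share of each other good is at least $\beta_{ij}$. Therefore
\begin{equation}\label{eq:gain}
g_i(z)\ge zF(z)-\sum_{j\in J}\beta_{ij}p_jf_j(p)-\sum_{j\notin J}\beta_{ij}p_j\big(f_j(p)-f_j(p')\big).
\end{equation}
The shares of a listed good sum to one, so $\sum_ig_i(z)\ge(n-1)zF(z)+R(p')-R(p)$. Cap-monotonicity says that $R(p')-R(p)\ge-S(z)$.

(c) Now every term subtracted in \eqref{eq:gain} is nonnegative. Since $p_j\le z$ outside $J$, the law of aggregate demand gives
\[
\sum_{j\notin J}p_j\big(f_j(p)-f_j(p')\big)\le z\Big(F(z)-\sum_{j\in J}f_j(p)\Big).
\]
Summing \eqref{eq:gain} over $I$ yields
\[
\sum_{i\in I}g_i(z)\ge(|I|-1)zF(z)-\sum_{j\in J}(p_j-z)f_j(p).
\]
The last sum is what buyers would save under the cap by keeping their old bundles, so it is at most $S(z)$.
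\end{proof}

\begin{lemma}\label{lem:recursion}
Let $r\ge2$ and $k,H\ge1$ be integers, and let $\varepsilon\ge0$. Suppose that a distribution over profiles satisfies
\[
(r-1)z\,\E F(z)\le\E S(z)+r\varepsilon\qquad\text{for }z=1/k,2/k,\dots,H.
\]
Then, for every $z\in(0,H]$,
\[
\E R(p)\le U(0)-\E U(p)\le m\Big(z+\frac2k\Big)+\big(r\varepsilon+\E S(H)\big)\Big(\frac Hz\Big)^{1/(r-1)}.
\]
\end{lemma}

\begin{proof}
The first inequality follows from $W(p)\le U(0)$. For the second, let $b_\ell=\E S(\ell/k)+r\varepsilon\ge0$. By Lemma~\ref{lem:cap}(a) and the hypothesis, for $1\le\ell\le kH$,
\[
b_\ell-b_{\ell+1}\le\frac{\E F(\ell/k)}{k}\le\frac{b_\ell}{(r-1)\ell}.
\]
Bernoulli's inequality gives $b_{\ell+1}\ge b_\ell(1-1/\ell)^{1/(r-1)}$. Put $\ell_0=\lceil kz\rceil$ and multiply these inequalities over $\ell_0<\ell\le kH$. We obtain
\[
b_{\ell_0+1}\le b_{kH+1}(kH/\ell_0)^{1/(r-1)}\le\big(r\varepsilon+\E S(H)\big)(H/z)^{1/(r-1)}.
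\]
Let $y=(\ell_0+1)/k\le z+2/k$. No bundle costs more than $my$ at prices $p\wedge y$, so $U(0)-U(p)\le my+S(y)$. Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ce}]
In a CE, $\E g_i(z)\le0$ for all $i$ and $z$. By Lemma~\ref{lem:cap}(b), Lemma~\ref{lem:recursion} applies with $r=n$, $\varepsilon=0$, and all $k$ and $H$. The tail assumption and Lemma~\ref{lem:cap}(a) give $S(H)\le mCH^{1-\sigma}/(\sigma-1)$. The condition $1/n+1/\sigma<1$ is equivalent to $\sigma-1>1/(n-1)$, so $H^{1/(n-1)}\E S(H)\to0$ as $H\to\infty$.

Letting $k,H\to\infty$ and then $z\to0$ shows that $\E[U(0)-U(p)]=0$. Since $0\le R(p)\le U(0)-U(p)$, both conclusions follow. If demand vanishes above a finite price, the tail assumption holds for every $\sigma$.
\end{proof}

Corollary~\ref{cor:threshold} follows from Theorems~\ref{thm:ces} and~\ref{thm:ce}, because the CES market is cap-monotone and has $f_j(p)\le p_j^{-\sigma}$.

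\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Take $r=n$ for the first statement. For $z\in\{1/k,\dots,1\}$, the cap at $z$ maps $\X_k$ into itself. Under the empirical distribution of play, each of the $r$ firms therefore has $\E g_i(z)\le\varepsilon$. By Lemma~\ref{lem:cap}(b) or (c), Lemma~\ref{lem:recursion} applies with $H=1$. Moreover, $S(1)=0$ by Lemma~\ref{lem:cap}(a).

If $0<r\varepsilon\le m$, the choice $z=(r\varepsilon/m)^{1-1/r}$ gives the claimed bound. If $\varepsilon=0$, let $z\to0$. If $r\varepsilon>m$, the bound is trivial because $R\le m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learning}]
\textbf{The market.} Let $\rho=\lambda/(1-\lambda)$ and $D=4(1+\rho)^n/\rho$. Choose an integer $m\ge\max\{n/\varepsilon,\,16nD^{n-1}\}$, and set
\[
b=\frac{\rho m}{4(1+\rho)^m},\qquad \gamma=\frac{b^{n-1}}{16},\qquad \Delta=\frac{b^{n-1}}8 .
\]
Choose $K$ with $\gamma\ln(1+K/(n+1))>n+1$. Writing $q_{(r)}$ for the $r$-th largest entry of $q$, all buyers have the valuation
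\[
v(q)=\max\big\{q_{(1)}+\dots+q_{(n)},\ \ \gamma\ln(1+Kq_{(n+1)})\big\}.
\]
They buy when indifferent, and ties among goods are split evenly across the population. The game is then invariant under permutations of the goods.

A buyer who uses the first term spends at most $n$. A buyer who uses the second purchases a common quantity $y$ of the $n+1$ cheapest goods. By her first-order condition, she spends at most $\gamma Ky/(1+Ky)\le\gamma$. Hence $R\le n$ at all prices. On the grid, there are two cases.
\begin{itemize}
\item If at most $n$ goods are listed, she buys one unit of each.
\item If more are listed, taking $y=1/(n+1)$ gives surplus greater than $n$. She therefore uses the second term and spends at most $\gamma$.
\end{itemize}
In particular, $\Pi=n$.

\textbf{Symmetry.} Call a mixed strategy \emph{symmetric} if it is invariant under permutations of the goods. The prior is symmetric, and against symmetric rivals both forms of feedback are invariant vectors. By induction, every copy and every strategy played is symmetric. Consequently $\E[\hat u_i^t(x)\mid\text{past}]=u_i^t(x)$ under both forms of feedback.

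\textbf{Admissible strategies.} An action is a \emph{single} if it lists exactly one good. It is a \emph{high single} if, in addition, that good's price is at least $1/2$. For a mixed strategy $\mu$, let $s(\mu)$ be the probability of a single, and let $\mu[X]$ be the probability that the set of listed goods is exactly $X$. Call $\mu$ \emph{admissible} if it is symmetric and
\begin{equation}\label{eq:adm}
\mu[X]\le4\rho^{|X|-1}s(\mu)/m\qquad\text{for every set $X$ of goods}.
\end{equation}
These conditions are linear, so admissible strategies form a convex set. Summing \eqref{eq:adm} over all $X$ gives $s(\mu)\ge b$. Summing it over the subsets of an $n$-element set $B$ shows that $\mu$ lists nothing outside $B$ with probability at most $Ds(\mu)/m$.

Let $u(x)$ be a firm's expected utility against independent symmetric rivals $\mu_r$, and put $Y=\prod_rs(\mu_r)$. A single at price $z$ sells one unit whenever every rival plays a single on some other good. Hence
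\begin{equation}\label{eq:single}
u(x)\ge zY(1-1/m)^{n-1}\ge zY(1-n/m)\qquad\text{for a single $x$ at price $z$}.
\end{equation}
Every high single thus earns at least $Y/4$.

Suppose now that the rivals are admissible, so that $Y\ge b^{n-1}$. Let $x$ list at least two goods. If at most $n$ goods are listed in total, they all lie in some $n$-element set $B$ that contains the goods of $x$. There are at most $m^{n-2}$ such sets. A union bound gives
\[
u(x)\le n\,m^{n-2}(D/m)^{n-1}Y+\gamma\le Y/8 .
\]
Listing nothing earns zero. Against admissible rivals, we conclude that
\begin{equation}\label{eq:gap}
u(x^*)-u(x)\ge\Delta\qquad\text{for every high single $x^*$ and every non-single $x$}.
\end{equation}

\textbf{Play remains admissible.} For each firm $i$, copy $\ell$, non-single $x$ and high single $x^*$, consider the process
\[
M^t=\eta_i\sum_{s\le t}\alpha_\ell^s\big(\hat u_i^s(x)-\hat u_i^s(x^*)\big),\qquad M^0=0.
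\]
Let $\zeta$ be the first $t$ at which any of these processes exceeds $\ln2$, with $\zeta=\infty$ if none does.

Fix a round $t\le\zeta$ and a copy $h=h_\ell^t$. By \eqref{eq:copies}, $h(x)/\nu(x)\le2h(x^*)/\nu(x^*)$ for every such pair $x,x^*$. High singles carry at least half of the prior mass of singles. Averaging over $x^*$ with weights proportional to $\nu(x^*)$ gives $h(x)/\nu(x)\le4s(h)/s(\nu)$. Since $\nu[X]/s(\nu)=\rho^{|X|-1}/m$, this proves \eqref{eq:adm} for $|X|\ne1$. For $|X|=1$ it follows from symmetry. By convexity, every strategy played in round $t$ is admissible.

On the event $\{t\le\zeta\}$, which is determined before round $t$, the difference $\xi=\hat u_i^t(x)-\hat u_i^t(x^*)\in[-n,n]$ therefore has conditional mean at most $-\Delta$. Hoeffding's lemma gives
\begin{equation}\label{eq:mgf}
\E[e^{a\xi}\mid\text{past}]\le\exp(-a\Delta+a^2n^2/2)\qquad\text{for all }a\ge0.
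\end{equation}
The weight $\alpha_\ell^t\in[0,1]$ is also determined before round $t$. So $\exp\big(2\Delta M^{\min\{t,\zeta\}}/(n^2\eta_i)\big)$ is a supermartingale. By Markov's inequality,
\[
\Pr\big(M^{\min\{T,\zeta\}}>\ln2\big)\le2^{-2\Delta/(n^2\eta_i)}.
\]
The number of processes does not depend on $T$, and $\eta_i\to0$. Hence $\Pr(\zeta\le T)\to0$.

\textbf{Non-singles disappear.} We use two standard bounds, which hold for every sequence of utility vectors with entries in $[0,n]$ when regret is measured on the mixed strategies played. Hedge with prior $\nu$ and rate $\eta$ has external regret at most $\eta^{-1}\ln(1/\min_x\nu(x))+\eta n^2T/8$ \citep[Chapter~2]{cbl}. The swap regret of Blum--Mansour is at most the sum of the external regrets of its copies \citep{blum}. Both bounds are $o(T)$ here. Since the feedback is unbiased, they also bound the expected gain of any fixed deviation of the corresponding kind, measured by $u_i^t$.

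Fix a single $x^*$ at price $1$. We claim that, for every firm $i$,
\begin{equation}\label{eq:vanish}
\E\sum_{t=1}^T\big(1-s(\mu_i^t)\big)=o(T).
\end{equation}
For Blum--Mansour, consider the map that sends every non-single to $x^*$ and fixes all singles. By \eqref{eq:gap}, it gains at least $\Delta(1-s(\mu_i^t))$ in each round $t\le\zeta$. In any later round it loses at most $n$. The swap regret bound and $\Pr(\zeta\le T)\to0$ give \eqref{eq:vanish}.

For Hedge, take $T$ large enough that $\eta_i\le\Delta/n^2$, and fix a non-single $x$. Iterating \eqref{eq:mgf} with $a=\eta_i$ gives $\E[e^{M^t}\mathbf 1\{t\le\zeta\}]\le e^{-\eta_i\Delta t/2}$. Since $\mu_i^{t+1}(x)\le e^{M^t}\nu(x)/\nu(x^*)$,
\[
\E\sum_{t=1}^T\mu_i^t(x)\le O(1/\eta_i)+T\Pr(\zeta\le T)=o(T).
\]
Summing over the finitely many non-singles proves \eqref{eq:vanish}.

\textbf{Profit.} Inequality~\eqref{eq:single} needs only symmetry, so in every round
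\[
u_i^t(x^*)\ge(1-n/m)\Big(1-\sum_{r\ne i}\big(1-s(\mu_r^t)\big)\Big).
\]
By \eqref{eq:vanish} and the external regret bound against $x^*$, firm $i$ earns at least $(1-n/m)T-o(T)$ in expectation. As $n/m\le\varepsilon$ and $\Pi/n=1$, the theorem follows.
\end{proof}

\section{Additional Technical Details}

\subsection{Pure equilibria have zero profit}\label{app:pure}

Suppose that a profile has market prices $p$ with $R(p)>0$. Some firm earns at most $R(p)/2$. Let it post $p'=\frac34p$. The market prices become $p'$, and this firm collects all of $R(p')$. If a buyer chooses $q$ at $p$ and $q'$ at $p'$, adding her two optimality conditions gives $p\cdot q'\ge p\cdot q$. Hence $R(p')\ge\frac34R(p)$, and the deviation is profitable.

\subsection{Examples of cap-monotone markets}\label{app:examples}

Let $p'=p\wedge z$. Optimality of each buyer's choice at $p'$ gives
\[
W(p')-W(p)\ge p'\cdot\big(f(p')-f(p)\big).
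\]
For complements, every term on the right is nonnegative. For substitutes, each good has either $p'_j=z$, or $p'_j=p_j<z$ and $f_j(p')\le f_j(p)$. The right side is therefore at least $z\sum_j(f_j(p')-f_j(p))$, which is nonnegative by the law of aggregate demand.

\end{document}
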